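# Limit Laws of Kernel Two-Sample Tests from Rank-One Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-kernel two-sample test of Chatterjee and Bhattacharya rests on a joint limit theorem: under the null hypothesis, a vector of maximum mean discrepancy (MMD) estimates converges to a vector of double Wiener–Itô integrals. We give a short proof that covers all symmetric square-integrable kernels. For a kernel of rank one, the MMD estimate is exactly a squared difference of two sample means minus its estimated variance. The ordinary central limit theorem settles this case, and one second-moment bound extends the result to every kernel. The same two steps prove the validity of the Gaussian multiplier bootstrap, for possibly unbounded kernels, and give the limit under local alternatives. None of the three convergence proofs uses an eigenfunction expansion or a previously known limit distribution for $U$-statistics.

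## 1. Introduction

Let $P$ and $Q$ be Borel probability measures on a separable metric space $\mathcal X$. From independent observations $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$, one wishes to decide between
$$H_0:P=Q\qquad\text{and}\qquad H_1:P\ne Q. \tag{1.1}$$
The test of Gretton et al. [10] does this by estimating the maximum mean discrepancy (MMD) associated with a kernel. Chatterjee and Bhattacharya [4] use several kernels at once and combine the estimates through a Mahalanobis distance. Their main theorem [4, Theorem 3.1] gives the joint null limit of the estimates and its characteristic function. Two companion theorems justify a bootstrap calibration and describe the limit under local alternatives.

There are several established routes to such limits. The spectral method of Gregory [9] and Serfling [15, Section 5.5.2] was applied to a single MMD estimate in [10, Theorem 12], and to unbalanced samples by Wei, Jalali and Sutherland [17]. It expands the two within-sample sums and the between-sample sum in eigenfunctions, truncates the three expansions, and recombines their limits. The proof in [4] applies this single-kernel theorem to linear combinations of kernels. It then checks that the limiting characteristic function is continuous and matches it with that of a vector of stochastic integrals.

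Fernández and Rivera [8] avoid $U$-statistic expansions by working in the reproducing kernel Hilbert space. Their argument needs a trace-class covariance, which the moment conditions of [4, Theorem 3.1] do not provide (see Remark 3.1). Cai and Hu [3] obtain quantitative approximations for many kernels by Lindeberg replacement, under stronger moment assumptions.

The closest work to ours is the one-sample theory of Rubin and Vitale [14] and Dynkin and Mandelbaum [7]; see also [16, Theorem 12.10] and [13, Theorem 3.3]. There one treats product or step kernels first and then approximates in $L^2$. We borrow this principle and claim no novelty for it. Our simplification is to apply it to the whole two-sample estimate, viewed as a linear function of the kernel, and to test it only on kernels $f(x)f(y)$ with $f$ bounded. On these kernels the estimate, its bootstrap version and their limits all have the form
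$$(\text{a linear function of } f)^2-(\text{a variance}).$$
Each theorem therefore reduces to a one-dimensional normal limit and a moment bound.

- *Null Distribution*: In Section 3 we obtain [4, Theorem 3.1] in full. The three sums are never given separate limits, and no basis or Hermite expansion is chosen. The stochastic integrals appear directly, so no identification step is needed. The spectral theorem is used only to evaluate the characteristic function, whose formula involves eigenvalues.

- *Multiplier Bootstrap*: In Section 4 we obtain [4, Theorem 4.1], with boundedness relaxed to square integrability and an integrable diagonal. A law of large numbers replaces the analysis in [4] of eigenvalue power sums, eigenvalue perturbations and moment generating functions.

- *Local Alternatives*: In Section 5 we obtain [4, Theorem 5.1]. The Cauchy–Schwarz inequality and the computation of one mean replace local asymptotic normality and Le Cam's third lemma.

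Appendix A lists the facts about stochastic integrals that we use, and Appendices B–D contain the proofs.

## 2. Maximum Mean Discrepancy and Rank-One Kernels

Section 2.1 fixes notation, and Section 2.2 records the identity on which the proofs rest.

### 2.1. MMD Estimates

As in [4], $P$ is non-atomic and $N:=m+n\to\infty$ with
$$m/N\to\rho\in(0,1). \tag{2.1}$$
We take $m,n\ge2$ and put
$$\gamma_N:=\frac Nm+\frac Nn\longrightarrow\gamma:=\frac1{\rho(1-\rho)}.$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$ or $L^2(P^2)$, and $(f\otimes g)(x,y):=f(x)g(y)$.

By a *kernel* we mean any symmetric measurable function $\mathsf H:\mathcal X^2\to\mathbb R$ with $\|\mathsf H\|<\infty$. Its MMD estimate is
$$\mathrm{MMD}^2[\mathsf H]:=\frac{\sum_{i\ne j}\mathsf H(X_i,X_j)}{m(m-1)}+\frac{\sum_{i\ne j}\mathsf H(Y_i,Y_j)}{n(n-1)}-\frac{2\sum_{i,j}\mathsf H(X_i,Y_j)}{mn}, \tag{2.2}$$
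which is linear in $\mathsf H$. For $\mathcal K=\{\mathsf K_1,\dots,\mathsf K_r\}$ we write $\mathrm{MMD}^2[\mathcal K]:=(\mathrm{MMD}^2[\mathsf K_a])_{1\le a\le r}$.

Functions and kernels are centered by $f^\circ:=f-\int f\,\mathrm dP$ and
$$\mathsf H^\circ(x,y):=\mathsf H(x,y)-u(x)-u(y),\qquad u(x):=\int\mathsf H(x,y)\,\mathrm dP(y)-\frac12\int\mathsf H\,\mathrm dP^2,$$
with $u:=0$ on the null set where the first integral is not finite. Then $\int\mathsf H^\circ(x,y)\,\mathrm dP(y)=0$ for almost every $x$, so $\mathsf H^\circ$ is orthogonal to $u(x)+u(y)$. Also, the three terms of (2.2) cancel for the kernel $u(x)+u(y)$. These two observations and a direct expansion give
$$\|\mathsf H^\circ\|\le\|\mathsf H\|,\qquad \mathrm{MMD}^2[\mathsf H]=\mathrm{MMD}^2[\mathsf H^\circ],\qquad (f\otimes f)^\circ=f^\circ\otimes f^\circ. \tag{2.3}$$

### 2.2. Rank-One Kernels

Let $\bar f_X$ and $s_X^2(f)$ be the sample mean and unbiased sample variance of $f(X_1),\dots,f(X_m)$, and define $\bar f_Y$ and $s_Y^2(f)$ likewise. Since $\sum_i f(X_i)^2=m\bar f_X^2+(m-1)s_X^2(f)$,
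$$\frac{\sum_{i\ne j}f(X_i)f(X_j)}{m(m-1)}=\frac{m^2\bar f_X^2-\sum_i f(X_i)^2}{m(m-1)}=\bar f_X^2-\frac{s_X^2(f)}m.$$
Consequently
$$\mathrm{MMD}^2[f\otimes f]=(\bar f_Y-\bar f_X)^2-\left(\frac{s_X^2(f)}m+\frac{s_Y^2(f)}n\right). \tag{2.4}$$
The two terms are the squared numerator and squared denominator of Welch's $t$-statistic. This algebra is familiar from the tests for high-dimensional means of Bai and Saranadasa [2] and Chen and Qin [5].

## 3. Asymptotic Null Distribution

Let $I_1$ and $I_2$ denote the single and double Wiener–Itô integrals with respect to a white noise with control measure $P$ (see Appendix A).

**Theorem 3.1.** *Let $\mathcal K=\{\mathsf K_1,\dots,\mathsf K_r\}$ be any finite family of kernels. If $H_0$ and (2.1) hold, then*
$$N\,\mathrm{MMD}^2[\mathcal K]\xrightarrow{D}G_{\mathcal K}:=\gamma\big(I_2(\mathsf K_1^\circ),\dots,I_2(\mathsf K_r^\circ)\big)^\top. \tag{3.1}$$
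*For $\eta\in\mathbb R^r$, let $\Lambda(\eta)$ be the multiset of eigenvalues of the integral operator on $L^2(P)$ with kernel $\sum_a\eta_a\mathsf K_a^\circ$. Then*
$$\mathbb E\,e^{\mathrm i\eta^\top G_{\mathcal K}}=\prod_{\lambda\in\Lambda(\eta)}\frac{e^{-\mathrm i\gamma\lambda}}{\sqrt{1-2\mathrm i\gamma\lambda}}. \tag{3.2}$$

We prove this in Appendix B. The statement in [4] also assumes that the kernels are distinct, positive definite and characteristic, with $\mathbb E\,\mathsf K_a(X_1,X_1)^{1/2}<\infty$. None of these conditions is used here.

The limit of the Mahalanobis statistic follows by Slutsky's theorem. If $\hat\Sigma$ converges in probability to an invertible matrix $\Sigma$, then under $H_0$
$$N^2\,\mathrm{MMD}^2[\mathcal K]^\top\hat\Sigma^{-1}\mathrm{MMD}^2[\mathcal K]\xrightarrow{D}G_{\mathcal K}^\top\Sigma^{-1}G_{\mathcal K}.$$

**Remark 3.1.** The moment conditions of [4] do not allow one simply to apply the Hilbert space central limit theorem to the feature map. Let $P$ be uniform on $[0,1]$, let $A_s=(2^{-s},2^{1-s}]$, and put
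$$\mathsf K(x,y)=e^{-(x-y)^2}+\sum_{s\ge1}\frac{2^s}s\mathbf 1_{A_s}(x)\mathbf 1_{A_s}(y).$$
This kernel is positive definite, and its Gaussian summand separates any two laws that have mean embeddings. Both $\|\mathsf K\|$ and $\mathbb E\,\mathsf K(X_1,X_1)^{1/2}$ are finite. However, $\mathbb E\,\mathsf K(X_1,X_1)=1+\sum_s1/s=\infty$, so the feature map has no second moment.

## 4. Validity of the Gaussian Multiplier Bootstrap

The law of $G_{\mathcal K}$ depends on $P$, and [4] estimates it as follows. Let $\mathbf C=\mathbf I-\frac1m\mathbf 1\mathbf 1^\top$ be the centering matrix, and let $\xi\sim\mathcal N_m(0,\mathbf I)$ be independent of the data. Define
$$\mathbf A(\mathsf H):=\frac1m\mathbf C\,\big(\mathsf H(X_i,X_j)\big)_{i,j\le m}\,\mathbf C,\qquad \mathcal E(\mathsf H):=\gamma_N\big(\xi^\top\mathbf A(\mathsf H)\xi-\operatorname{tr}\mathbf A(\mathsf H)\big). \tag{4.1}$$
The multiplier vector of [4] is $\sqrt{\gamma_N}\,\xi$.

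**Theorem 4.1.** *Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and let $\mathsf K_1,\dots,\mathsf K_r$ be kernels with $\mathbb E|\mathsf K_a(X_1,X_1)|<\infty$. Under (2.1), almost surely, the conditional law of $(\mathcal E(\mathsf K_a))_{1\le a\le r}$ given $X_1,\dots,X_m$ converges weakly to the law of $G_{\mathcal K}$.*

The proof is in Appendix C. Bounded kernels, which are the ones treated in [4, Theorem 4.1], satisfy the hypotheses. Almost sure bootstrap theorems for degenerate one-sample statistics go back to Arcones and Giné [1], who impose the same diagonal condition for Efron's bootstrap, and to Dehling and Mikosch [6], who also treat random weights.

## 5. Distribution Under Local Alternatives

Let $\ell\in L^2(P)$ be a probability density with respect to $P$, and consider the contamination model
$$\mathrm dQ=(1-\delta+\delta\ell)\,\mathrm dP,\qquad\delta=h/\sqrt N. \tag{5.1}$$
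Here $h$ is any fixed real number for which $Q$ is a probability measure when $N$ is large. The model in [4] is the case $\mathcal X=\mathbb R^d$ and $\ell=g/f_P$, where $f_P$ is the Lebesgue density of $P$ and $g$ is the contaminating density. Write $\mathsf H[\ell](x):=\int\mathsf H(x,y)\ell(y)\,\mathrm dP(y)$.

**Theorem 5.1.** *Let $\mathcal K=\{\mathsf K_1,\dots,\mathsf K_r\}$ be any finite family of kernels. If (2.1) and (5.1) hold, then*
$$N\,\mathrm{MMD}^2[\mathcal K]\xrightarrow{D}\Big(\gamma I_2(\mathsf K_a^\circ)+2h\sqrt\gamma\,I_1(\mathsf K_a^\circ[\ell])+h^2\langle\mathsf K_a^\circ[\ell],\ell\rangle\Big)_{1\le a\le r}.$$

This is proved in Appendix D.

## Appendix A. Wiener–Itô Integrals

We need only the following basic properties [11], [12, Chapter 7]. The maps $I_1$ on $L^2(P)$ and $I_2$ on $L^2(P^2)$ are linear. The variables $I_1(f)$ are centered and jointly Gaussian, and
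$$\mathbb E\,I_1(f)I_1(g)=\langle f,g\rangle,\qquad \mathbb E\,I_2(\mathsf H)^2\le2\|\mathsf H\|^2,\qquad I_2(f\otimes f)=I_1(f)^2-\|f\|^2. \tag{A.1}$$

## Appendix B. Proof of the Null Limit

Let $\mathcal D$ be a vector space of bounded measurable functions on $\mathcal X$, and put $\mathcal R:=\operatorname{span}\{f\otimes f:f\in\mathcal D\}$. Let $\mathcal S$ be a vector space of kernels that contains $\mathcal R$ as a $\|\cdot\|$-dense subspace.

Except in Appendix C, we take all bounded measurable functions for $\mathcal D$ and all kernels for $\mathcal S$. To see that $\mathcal R$ is then dense, approximate a kernel in $L^2(P^2)$ by a linear combination of products $\mathbf 1_A\otimes\mathbf 1_B$. Symmetrizing the approximation does not increase the error, and the result lies in $\mathcal R$ because
$$f\otimes g+g\otimes f=(f+g)\otimes(f+g)-f\otimes f-g\otimes g. \tag{B.1}$$

**Proposition B.1.** *Let $T_N,T$ be linear maps on $\mathcal S$, and $L_N,L$ linear maps on $\mathcal D$, whose values are real random variables. Assume the following.*

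(a) *For each $f\in\mathcal D$ we have $L_N(f)\xrightarrow{D}L(f)$, and there is a constant $v(f)$ such that*
$$T_N(f\otimes f)=L_N(f)^2-v(f)+o_P(1),\qquad T(f\otimes f)=L(f)^2-v(f).$$

(b) *There is a constant $M$ such that, for each $\mathsf H\in\mathcal S$,*
$$\limsup_N\mathbb E|T_N(\mathsf H)|\le M\|\mathsf H\|,\qquad\mathbb E|T(\mathsf H)|\le M\|\mathsf H\|.$$

*Then $(T_N(\mathsf K_a))_{a\le r}\xrightarrow{D}(T(\mathsf K_a))_{a\le r}$ for all $\mathsf K_1,\dots,\mathsf K_r\in\mathcal S$.*

We deduce Theorem 3.1 in Appendix B.1 and prove the proposition in Appendix B.2.

### B.1. Proof of Theorem 3.1

Take $v(f):=\gamma\|f^\circ\|^2$ and
$$T_N(\mathsf H):=N\,\mathrm{MMD}^2[\mathsf H],\qquad T(\mathsf H):=\gamma I_2(\mathsf H^\circ),$$
$$L_N(f):=\sqrt N(\bar f_Y-\bar f_X),\qquad L(f):=\sqrt\gamma\,I_1(f^\circ).$$

*Condition (a).* By the central limit theorem for the two independent sample means, $L_N(f)$ converges in distribution to $\mathcal N(0,v(f))$, which is the law of $L(f)$. Both sample variances converge in probability to $\|f^\circ\|^2$, so (2.4) gives the required formula for $T_N(f\otimes f)$. The formula for $T(f\otimes f)$ follows from the last identities in (2.3) and (A.1).

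*Condition (b).* Let $Z_1,\dots,Z_N$ be the pooled sample. The variables $\mathsf H^\circ(Z_i,Z_j)$, $i<j$, are orthogonal. Indeed, given two different pairs, some index belongs to only one of them, and integrating out that observation gives zero. Hence, by (2.2) and (2.3),
$$\mathbb E\,T_N(\mathsf H)^2=N^2\left(\frac2{m(m-1)}+\frac2{n(n-1)}+\frac4{mn}\right)\|\mathsf H^\circ\|^2\le4\gamma_N^2\|\mathsf H\|^2. \tag{B.2}$$
Also $\mathbb E\,T(\mathsf H)^2\le2\gamma^2\|\mathsf H\|^2$ by (A.1). Thus (b) holds with $M=2\gamma$, and (3.1) follows.

*The characteristic function.* By the spectral theorem for symmetric Hilbert–Schmidt kernels, $\sum_a\eta_a\mathsf K_a^\circ=\sum_s\lambda_s\,\phi_s\otimes\phi_s$ in $L^2(P^2)$. Here the $\phi_s$ are orthonormal and the $\lambda_s$ are the nonzero members of $\Lambda(\eta)$. By (A.1),
$$\eta^\top G_{\mathcal K}=\gamma\sum_s\lambda_s\big(I_1(\phi_s)^2-1\big)\quad\text{in }L^2,$$
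and the $I_1(\phi_s)$ are independent standard normal variables. For such a variable $W$ we have $\mathbb E\,e^{\mathrm it(W^2-1)}=e^{-\mathrm it}(1-2\mathrm it)^{-1/2}$. Multiplying these factors gives (3.2). $\square$

### B.2. Proof of Proposition B.1

Let $\mathsf F=\sum_{j=1}^kc_j\,f_j\otimes f_j\in\mathcal R$. Since $L_N$ and $L$ are linear, (a) and the Cramér–Wold device give $(L_N(f_j))_{j\le k}\xrightarrow{D}(L(f_j))_{j\le k}$. Therefore
$$T_N(\mathsf F)=\sum_jc_j\big(L_N(f_j)^2-v(f_j)\big)+o_P(1)\xrightarrow{D}T(\mathsf F).$$
Now let $\mathsf H=\sum_a\eta_a\mathsf K_a$ with $\eta\in\mathbb R^r$. Using $|e^{\mathrm ix}-e^{\mathrm iy}|\le|x-y|$ and applying (b) to $\mathsf H-\mathsf F$, we get
$$\limsup_N\big|\mathbb E\,e^{\mathrm iT_N(\mathsf H)}-\mathbb E\,e^{\mathrm iT(\mathsf H)}\big|\le2M\|\mathsf H-\mathsf F\|.$$
The right side can be made arbitrarily small because $\mathcal R$ is dense. So the joint characteristic functions converge at every $\eta$, which proves the claim. $\square$

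## Appendix C. Proof of Theorem 4.1

We apply Proposition B.1 conditionally on the data. To have a single exceptional null set, we use smaller spaces. Choose countably many Borel sets $A_p$ such that each $\mathsf K_a$ is an $L^2$ limit of linear combinations of the products $\mathbf 1_{A_p}\otimes\mathbf 1_{A_q}$, and put
$$\mathcal D:=\operatorname{span}\{\mathbf 1_{A_p}\},\qquad\mathcal S:=\mathcal R+\operatorname{span}\{\mathsf K_1,\dots,\mathsf K_r\}.$$
Both spaces have countable spanning sets, and $\mathcal R$ is dense in $\mathcal S$ by (B.1).

Write $\mathbf f=(f(X_i))_{i\le m}$ and let $|\cdot|$ be the Euclidean norm. We claim that almost surely, for all $f\in\mathcal D$ and $\mathsf H\in\mathcal S$,
$$\frac1m|\mathbf C\mathbf f|^2\to\|f^\circ\|^2,\qquad\frac1{m^2}\sum_{i,j\le m}\mathsf H(X_i,X_j)^2\to\|\mathsf H\|^2. \tag{C.1}$$
All these expressions are quadratic forms. By polarization it suffices to treat the members of countable spanning sets and their pairwise sums, so we may fix $f$ and $\mathsf H$.

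The first limit is the strong law of large numbers. For the second we use the strong law for $U$-statistics [15, Theorem 5.4A]: if $\psi$ is symmetric and $P^2$-integrable, then the average of $\psi(X_i,X_j)$ over distinct $i,j\le m$ converges almost surely to $\int\psi\,\mathrm dP^2$. With $\psi=\mathsf H^2$, this handles the terms with $i\ne j$. The diagonal values $d_i:=|\mathsf H(X_i,X_i)|$ are i.i.d. and integrable, so almost surely their averages converge and $d_m/m\to0$. Hence
$$\frac1{m^2}\sum_{i\le m}d_i^2\le\frac{\max_{i\le m}d_i}m\cdot\frac1m\sum_{i\le m}d_i\to0,$$
which proves the claim.

Fix a data sequence satisfying (C.1), so that only $\xi$ is random. Keep $T$, $L$ and $v$ from Appendix B.1, and take
$$T_N:=\mathcal E,\qquad L_N(f):=\sqrt{\gamma_N/m}\;\xi^\top\mathbf C\mathbf f.$$

*Condition (a).* The variable $L_N(f)$ is centered normal, with variance $v_N(f):=\gamma_N|\mathbf C\mathbf f|^2/m\to v(f)$. Since $\mathbf A(f\otimes f)=(\mathbf C\mathbf f)(\mathbf C\mathbf f)^\top/m$, we have $T_N(f\otimes f)=L_N(f)^2-v_N(f)$.

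*Condition (b).* For a symmetric matrix $\mathbf A$, the quadratic form $\xi^\top\mathbf A\xi$ has mean $\operatorname{tr}\mathbf A$ and variance $2\|\mathbf A\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Multiplication by the orthogonal projection $\mathbf C$ does not increase this norm. So, by (C.1),
$$\mathbb E_\xi\,T_N(\mathsf H)^2\le\frac{2\gamma_N^2}{m^2}\sum_{i,j\le m}\mathsf H(X_i,X_j)^2\to2\gamma^2\|\mathsf H\|^2.$$
Proposition B.1 now gives the theorem. $\square$

## Appendix D. Proof of Theorem 5.1

Keep $\mathcal D$, $\mathcal S$, $T_N$, $L_N$ and $v$ from Appendix B.1, and take
$$T(\mathsf H):=\gamma I_2(\mathsf H^\circ)+2h\sqrt\gamma\,I_1(\mathsf H^\circ[\ell])+h^2\langle\mathsf H^\circ[\ell],\ell\rangle,\qquad L(f):=\sqrt\gamma\,I_1(f^\circ)+h\langle f^\circ,\ell\rangle.$$
Write $\mathbb E_1$ for expectation under (5.1) and $\mathbb E_0$ for expectation under $H_0$.

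*Condition (a).* Since $(f^\circ\otimes f^\circ)[\ell]=\langle f^\circ,\ell\rangle f^\circ$, expanding the square and using (A.1) gives $T(f\otimes f)=L(f)^2-v(f)$.

As $f$ is bounded and $\delta\to0$, the moments of $f$ under $Q$ converge to those under $P$. Thus $L_N(f)$ is a sum of independent terms, uniformly of size $O(N^{-1/2})$, and its variance tends to $v(f)$. Its mean is $\sqrt N\,\delta\langle f,\ell-1\rangle=h\langle f^\circ,\ell\rangle$. Lindeberg's central limit theorem gives $L_N(f)\xrightarrow{D}L(f)$, the case $v(f)=0$ being trivial. By Chebyshev's inequality both sample variances still converge in probability to $\|f^\circ\|^2$, so (2.4) gives the formula for $T_N(f\otimes f)$.

*Condition (b).* The likelihood ratio of the data is $R=\prod_{j\le n}\big(1+\delta(\ell(Y_j)-1)\big)$, and
$$\mathbb E_0R^2=\big(1+\delta^2\|\ell-1\|^2\big)^n\le e^{h^2\|\ell-1\|^2}.$$
By the Cauchy–Schwarz inequality and (B.2),
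$$\mathbb E_1|T_N(\mathsf H)|=\mathbb E_0\big[R\,|T_N(\mathsf H)|\big]\le2\gamma_N\,e^{h^2\|\ell-1\|^2/2}\,\|\mathsf H\|.$$
Finally, $\|\mathsf H^\circ[\ell]\|\le\|\mathsf H\|\,\|\ell\|$, so (A.1) yields
$$\mathbb E|T(\mathsf H)|\le\big(\sqrt2\,\gamma+2|h|\sqrt\gamma\,\|\ell\|+h^2\|\ell\|^2\big)\|\mathsf H\|.$$
Proposition B.1 completes the proof. $\square$
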